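\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper, total={6.5in, 8.4in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{relatedwork}{Other related work}
\newtheorem*{notations}{Notations}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
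\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bL}{\boldsymbol{L}}

\title[Gaussian processes with bounded mini-batches]{Solving Nonlinear PDEs with Gaussian Processes and Mini-Batches of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaussian process (GP) methods for nonlinear partial differential equations (PDEs) are limited by the cost of inverting a dense covariance matrix. The mini-batch method of Yang and Owhadi inverts only small blocks of this matrix, but its analysis leaves an error of order $1/M$ for batches of size $M$ and does not bound the distance to the solution of the PDE. We show that $M$ need not grow at all when the batches consist of nearest neighbors. For a fully nonlinear elliptic Dirichlet problem with a nondegenerate solution in $H^s$, $s>2+d/2$, and $N$ quasi-uniform points, $O(N)$ mini-batch steps in a multiscale proximal metric reach the $H^2$ error $O(N^{-(s-2)/d})$. Both the error and the number of steps are of optimal order. The total cost is $O(N\log N)$, and $O(N)$ for a deterministic variant. With a diagonal metric and polynomially many steps, bounded batches suffice for equations of any type with a stable linearization and a smooth solution. These results allow Gaussian and smooth Mat\'ern kernels. They require an initial guess in a neighborhood independent of $N$, which for elliptic problems can be replaced by a continuation path. In contrast, uniformly sampled batches can lead to a wrong solution even when $M$ is a small power of $N$.
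\end{abstract}

\maketitle

\section{Introduction}
This paper proves that a mini-batch Gaussian process (GP) method can solve a nonlinear partial differential equation (PDE) with batches of bounded size, and that for elliptic problems a bounded number of passes through the data gives optimal accuracy. In the GP framework of \cite{CHOS}, a latent vector $\bz=(\bz_1,\dots,\bz_N)$ holds the values and derivatives of the unknown function at $N$ collocation points, and one solves
\begin{align}\label{full}
\min_{\bz}\ \lambda\,\bz^T\kappa(\bphi,\bphi)^{-1}\bz+\frac1N\sum_{i=1}^N|f_i(\bz_i)-y_i|^2 .
\end{align}
Here $f_i(\bz_i)=y_i$ is the PDE at the $i$th point and $\kappa(\bphi,\bphi)$ is the prior covariance of $\bz$. A dense factorization of this matrix costs $O(N^3)$. Yang and Owhadi \cite{YO} proposed to avoid it by drawing a batch $\I$ of $M$ points at each step and computing
\begin{align}\label{YOstep}
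\bz^{k+1}\in\argmin_{\bz}\ \lambda\,\bz_\I^T\big(\kappa(\bphi_\I,\bphi_\I)+\eta I\big)^{-1}\bz_\I+\frac1M\sum_{i\in\I}|f_i(\bz_i)-y_i|^2+\gamma\|\bz-\bz^k\|_Q^2,
\end{align}
where $\eta$ is a nugget and $Q$ is a preconditioner. For uniformly sampled batches, they bound a measure of stationarity after $K$ steps by $O(1/K+1/M)$. The second term carries a factor $1/\lambda$ and persists as $K\to\infty$. Their experiments use other batches, made of a random point and its nearest neighbors, and on an elliptic problem batches of $64$ out of $1200$ points are about as accurate as the full method. Their goal is to make GP solvers as scalable as neural networks. They leave open how to reduce the statistical error without increasing the memory, and how the batches should be sampled.

We answer these questions by estimating the distance to the solution $u^*\in H^s(\Omega)$ of the PDE directly. Let $\Omega\subset\R^d$ and let $h\simeq N^{-1/d}$ be the spacing of the points. We use steps of the form \eqref{YOstep} with nearest-neighbor batches and a nugget of order $h^{2s}$, and we warm-start from coarser subsets of the points. The required batch size depends only on $\Omega$, $s$, and the uniformity of the points, and the memory is $O(N)$.
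\begin{enumerate}
\item For second-order elliptic Dirichlet problems, including fully nonlinear ones, we give an explicit $Q$, independent of the equation and the kernel, for which $O(N)$ steps reach the $H^2$ error $O(N^{-(s-2)/d})$ (Theorem \ref{thmE}). No algorithm using $O(N)$ values of the data has a better order (Remark \ref{optimal}). The total cost is $O(N\log N)$, or $O(N)$ if the batch gradients are accumulated (Corollary \ref{linear}). No initial guess is needed when a continuation path is available (Corollary \ref{global}).
\item For an equation of order $m$ and of any type whose linearization is stable in $L^2$, a diagonal $Q$ gives the $L^2$ error $O(h^{s-m})$ after polynomially many steps of cost $O(1)$ (Theorem \ref{thmG}). This is the order that the sampling argument of \cite{BCHOS} yields for the full GP method under $L^2$ stability.
\item With uniformly sampled batches, the same iteration can drift to a wrong solution of Laplace's equation, even if $M$ is a small power of $N$ (Theorem \ref{thmU}).
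\end{enumerate}

The main step is to identify the prior that the batches impose on average. The sum of the local quadratic forms in \eqref{YOstep} need not approximate $\bz^T\kappa(\bphi,\bphi)^{-1}\bz$. We show that, for every smooth nondegenerate kernel, it is uniformly equivalent to the energy of a \emph{global} GP with a Sobolev $H^s$ prior and a nugget (Proposition \ref{local}). The nugget therefore selects the order of the method, and $u^*$ need not belong to the reproducing kernel Hilbert space (RKHS) of $\kappa$. Moreover, $u^*$ nearly minimizes all batch objectives at once, so the noise of the iteration is no larger than the discretization error.

The closest complexity result is the sparse Cholesky method of Chen, Owhadi, and Sch\"afer \cite{COS}. For Mat\'ern-like kernels it approximates $\kappa(\bphi,\bphi)^{-1}$ to accuracy $\epsilon$ in time $O(N\log^{2d}(N/\epsilon))$. As explained there, the guarantee does not cover the reduced kernel matrices that arise in solving the PDE, and the numbers of inner and outer iterations are observed numerically. To our knowledge, no earlier GP method for nonlinear PDEs has a proof of optimal accuracy at near-linear total cost. We approximate $u^*$, and make no claim to compute the minimizer of \eqref{full}.

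Section \ref{secMethod} describes the method and Section \ref{secConv} analyzes it. Section \ref{secEx} treats the two test problems of \cite{YO}, the Monge--Amp\`ere equation, and uniform batches. Section \ref{secConcl} discusses limitations. The longer proofs are in Appendix \ref{secApp}.

\begin{relatedwork}
Convergence of exact minimizers of the full GP problem is studied in \cite{CHOS,BCHOS,BEH}. For linear elliptic equations, Davydov \cite{Dav} bounds the error of a least squares method built from overlapping local kernel problems on closed manifolds, Hangelbroek and Rieger \cite{HR} analyze a kernel multigrid method on manifolds, and \cite{ABKM} compresses multiscale collocation matrices. Batches of nearby points are used for hyperparameter learning in \cite{CZAR}. That GP regression on a small patch behaves like polynomial regression is known from the flat limit \cite{BATU}.

Several of our tools are classical. Gluing compatible local approximants goes back to Whitney \cite{Whi}; for norming sets, sampling inequalities, and partitions of unity, see \cite{Wen}. Our weight on the Dirichlet residual is that of Bramble and Schatz \cite{BS}. The multiscale metric is a BPX preconditioner \cite{BPX,Osw}, assembled from charts as in \cite{Ste}, and the warm start is nested iteration \cite{Hac}, which has long given optimal mesh-based solvers. The descent argument follows the analysis of randomized Kaczmarz and Schwarz methods \cite{SV,Nee,GO} and of stochastic proximal methods whose sample losses share a minimizer \cite{AD}.
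\end{relatedwork}

\begin{notations}
We write $|\cdot|$ for the Euclidean norm, $[\cdot,\cdot]$ for the action of functionals on functions, and $\|\bz\|_Q^2=\bz^TQ^{-1}\bz$. Balls $B(x,r)$ are closed. Function norms are over $\Omega$ unless a domain is shown, and Sobolev functions are extended to $\R^d$ by Stein's operator \cite{Stein} when needed. The constants $C,c>0$ may depend on the problem, the kernel, and the fixed parameters $s,A,M,\gamma,p,C_0$ below. They do not depend on $h$, the points, or the number of levels. All spacings $h$ are below a threshold $\bar h\le1/3$ with the same dependence. We fix $\zeta\in C_c^\infty((-2,2)^d)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]^d$. Costs count exact arithmetic operations and evaluations of the given functions and their derivatives.
\end{notations}

\section{GP Regressions with Local Mini-Batches}\label{secMethod}
Subsection \ref{subSetting} recalls the collocation setting. Subsection \ref{subAlg} specifies the batches, the weights, and the proximal metric.

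\subsection{The Setting of the GP Method}\label{subSetting}
Let $d\ge2$ and let $\Omega\subset\R^d$ be a bounded domain with corners. This means that there are finitely many smooth diffeomorphisms $\Phi_q:O_q\to(-2,2)^d$ such that the sets $\Phi_q^{-1}((-1,1)^d)$ cover $\overline\Omega$ and
\[
\Phi_q(O_q\cap\Omega)=\{t\in(-2,2)^d:\ t_1,\dots,t_{d_q}>0\},\qquad 0\le d_q\le d .
\]
Smooth domains, boxes, and convex polygons are examples. A \emph{face} is a closed subset of $\partial\Omega$ whose image in each chart is either empty or the part of the closed orthant in one hyperplane $\{t_k=0\}$, $k\le d_q$. Let $\Gamma$ be a finite union of faces. We consider
\begin{align}\label{pde}
P(x,\bL u(x))=f(x)\quad\text{in }\Omega,\qquad P_b(x,\bL_bu(x))=g(x)\quad\text{on }\Gamma .
\end{align}
The functions $P$ and $P_b$ are smooth and globally defined. The tuples $\bL$ and $\bL_b$ consist of linear differential operators with smooth coefficients, of orders at most $m$ and $m_b<m$ respectively, and the first entry of each is the identity. We fix an integer $s>m+d/2$ and a solution $u^*\in H^s(\Omega)$.

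A set of nodes $X=\{x_1,\dots,x_N\}\subset\Omega\cup\Gamma$ is \emph{$h$-regular} if every point of $\Omega$ is within distance $h$ of $X\cap\Omega$, every point of a face of $\Gamma$ is within distance $h$ of a node on that face, and every ball of radius $h$ contains at most $A$ nodes. Then $N\simeq h^{-d}$.

For $x_i\in\Omega$, let $[\bphi_i,u]=\bL u(x_i)$, $f_i=P(x_i,\cdot)$, $y_i=f(x_i)$, and $m_i=m$. For $x_i\in\Gamma$, use $\bL_b$, $P_b$, $g$, and $m_b$ instead. The latent variable $\bz_i$ stands for $[\bphi_i,u]$, so its first entry $z_{i,1}$ is a function value. Let $W$ be the diagonal matrix that gives the weight $h^{2n}$ to each entry coming from an operator of order $n$, and let $|\bz_i|_h^2=\bz_i^TW_i\bz_i$. Note that $h^{m_i}|\bz_i|\le|\bz_i|_h$.

\begin{remark}\label{thin}
Partition $\R^d$ into cubes of diameter $h$. In each cube keep one interior node and one node of each face, when these exist. The result is $2h$-regular, with a constant depending only on $d$ and the number of faces, and we take $A$ at least that large. Repeating this gives, in $O(N)$ operations, $h_\ell$-regular sets $X_0\subset\dots\subset X_{\bar\ell}=X$ with $h_\ell=2^{-\ell}h_0$ and $h_{\bar\ell}=h$. Their sizes satisfy $\sum_\ell N_\ell\le CN$. The first thinning does not use the bound $A$, so our estimates also apply, in terms of the fill distance, to arbitrary point sets such as random ones.
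\end{remark}

\subsection{The Mini-Batch Method}\label{subAlg}
Let $\U$ be the RKHS of a kernel $\kappa$ on $\R^d$. Let $\I_j$ index the $M$ nodes nearest to $x_j$, including $x_j$ itself. The energy and the objective of this batch are
\begin{align}
\En_j(\bz)&=h^{d-2m}\min_{u\in\U}\Big\{h^{2s}\|u\|_\U^2+\sum_{i\in\I_j}|[\bphi_i,u]-\bz_i|_h^2\Big\},\label{energy}\\
\psi_j(\bz)&=\En_j(\bz)+h^{d-2m}\sum_{i\in\I_j}h^{2m_i}|f_i(\bz_i)-y_i|^2 .\label{objective}
\end{align}
Up to a rescaling of the functionals and the equations, this is the mini-batch objective of \cite{YO} minimized over $u$. By the representer formula \cite[Lemma 2.5]{YO}, the minimizer in \eqref{energy} is the local posterior mean
\[
u_j=\kappa(\cdot,\bphi_{\I_j})\,\Sigma_j^{-1}\bz_{\I_j},\qquad \Sigma_j=\kappa(\bphi_{\I_j},\bphi_{\I_j})+h^{2s}W_{\I_j}^{-1},
\]
and $\En_j(\bz)=h^{d+2s-2m}\bz_{\I_j}^T\Sigma_j^{-1}\bz_{\I_j}$. Thus $\psi_j=|G_j|^2$, where
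\[
G_j(\bz)=h^{d/2-m}\Big(h^s\Sigma_j^{-1/2}\bz_{\I_j},\ \big(h^{m_i}(f_i(\bz_i)-y_i)\big)_{i\in\I_j}\Big).
\]
Fix any $\gamma>0$. A \emph{mini-batch step} draws $j$ uniformly, independently of the past, and sets
\begin{align}\label{step}
\bz^{k+1}\in\argmin_{\bz}\ |G(\bz)|^2+\gamma\|\bz-\bz^k\|_Q^2 .
\end{align}
Here $G$ is either $G_j$, which gives the exact proximal step, or the linearization of $G_j$ at $\bz^k$, which gives one Gauss--Newton step. The error bounds hold for both choices, and the operation counts refer to the second. We turn a latent vector into a function by the linear map
\begin{align}\label{rec}
\Rec\bz=\sum_j\theta_ju_j,\qquad \theta_j(x)=\frac{\zeta((x-x_j)/h)}{\sum_i\zeta((x-x_i)/h)} .
\end{align}
On $\overline\Omega$ the denominator is at least $1$, so $|D^\alpha\theta_j|\le Ch^{-|\alpha|}$ there.

We use two metrics. The first is the diagonal matrix $Q_0=h^{2m-d}W^{-1}$. The second is defined for $m=2$. Let $\chi$ be the tensor product cardinal B-spline of degree $s+1$, which is of class $C^s$, and let $\chi_{n,a}(t)=2^{n(d/2-2)}\chi(2^nt-a)$ for $a\in\mathbb Z^d$. For a function $v$ on $\R^d$, let $v^{\mathrm{odd}}$ be its part that is odd in each of $t_1,\dots,t_{d_q}$, and let $\mathcal T_qv=(\zeta v^{\mathrm{odd}})\circ\Phi_q$, extended by zero. With $J=\lceil\log_2(1/h)\rceil$, set
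\[
w_{\bc}=\sum_q\sum_{n=0}^J\sum_a c_{q,n,a}\,\mathcal T_q\chi_{n,a},\qquad F\bc=[\bphi,w_{\bc}],\qquad Q_1=Q_0+FF^T .
\]
Only the $O(N)$ splines whose supports meet $(-2,2)^d$ contribute. The matrix $Q_1$ is the covariance of a multiscale Gaussian field that vanishes on $\partial\Omega$, plus white noise. We have
\begin{align}\label{Qnorm}
\|\bz\|_{Q_1}^2=\min\big\{|\bc|^2+\|\bxi\|_{Q_0}^2:\ \bz=[\bphi,w_{\bc}]+\bxi\big\}.
\end{align}

\begin{algorithm}
\caption{The GP method with nearest-neighbor mini-batches}\label{alg}
\KwIn{the sets $X_0\subset\dots\subset X_{\bar\ell}$ of Remark \ref{thin}, an initial guess $u^{(-1)}$, step counts $K_\ell$}
\For{$\ell=0,\dots,\bar\ell$}{
Use the nodes $X_\ell$ and the spacing $h_\ell$, and set $\bz^0=[\bphi,u^{(\ell-1)}]$\;
Perform $K_\ell$ mini-batch steps \eqref{step}\;
Set $u^{(\ell)}=\Rec\bz^{K_\ell}$\;
}
\KwOut{$\hat u=u^{(\bar\ell)}$}
\end{algorithm}

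We call one pass through the loop of Algorithm \ref{alg} a \emph{stage}. Although $Q_1$ is dense, the steps are cheap.

\begin{lemma}\label{cost}
In a stage with $N$ nodes, a Gauss--Newton step costs $O(1)$ if $Q=Q_0$ and $O(\log N)$ if $Q=Q_1$. The remaining work and the memory are $O(N)$. Multiplying a full vector by $Q_1$ costs $O(N)$.
\end{lemma}
\begin{proof}
Let $S$ select the coordinates of the batch. The optimality condition for \eqref{step} gives $\bz^{k+1}=\bz^k+QS^T\mu$, where $\mu$ minimizes $|G(\bz^k+QS^T\mu)|^2+\gamma\mu^TSQS^T\mu$. This problem has bounded size and depends on $\bz^k$ and $Q$ only through $S\bz^k$ and $SQS^T$. For $Q_1$, store $\bz=F\bc+\bxi$, and add $F^TS^T\mu$ to $\bc$ and $Q_0S^T\mu$ to $\bxi$. Each row of $F$ has $O(\log N)$ nonzero entries, which are computed when needed. Sorting the nodes into cubes finds all neighbors in $O(N)$ operations, and \eqref{rec} has $O(1)$ nonzero terms at each point. Finally, the refinement relation rewrites a multilevel spline on level $J$ in $O(\sum_{n\le J}2^{nd})=O(N)$ operations. Hence $F$ and $F^T$ can be applied at cost $O(N)$.
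\end{proof}

\section{The Convergence Analysis}\label{secConv}
Subsection \ref{subPre} collects facts from approximation theory. Subsection \ref{subStab} compares the sum of the batch objectives with the proximal metric, and Subsection \ref{subConv} proves the main theorems.

\subsection{Prerequisites}\label{subPre}
For a ball $B$, let $|v|_{k,B}=\sum_{|\alpha|\le k}h^{|\alpha|}\sup_B|D^\alpha v|$. Suppose that $B$ has radius comparable to $h$ and that $v\in H^n(B)$ for an integer $n>k+d/2$. Let $\pi$ be the polynomial of degree less than $n$ whose derivatives of order less than $n$ have the same means on $B$ as those of $v$. Then
\begin{align}\label{BH}
|v-\pi|_{k,B}\le Ch^{n-d/2}\|v\|_{H^n(B)},\qquad \max_{|\alpha|<n}\sup_B|D^\alpha\pi|\le Ch^{-d/2}\|v\|_{H^n(B)} .
\end{align}
The first bound follows from the Poincar\'e and Sobolev inequalities by scaling. The second follows by bounding the means with the Cauchy--Schwarz inequality and using downward induction on $|\alpha|$.

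Next, suppose that every point of a ball $B$ of radius $r$ is within $\epsilon r$ of a set $Y$, where $\epsilon\le1$. For polynomials $\pi$ of degree less than $s$, the mean value theorem and the equivalence of norms give $\sup_B|\pi|\le\sup_Y|\pi|+C\epsilon\sup_B|\pi|$. The last term can be absorbed for small $\epsilon$. Since $\Omega$ satisfies a cone condition, there is $\varrho\ge1$, depending only on $\Omega$ and $s$, such that
\begin{align}\label{norming}
|\pi|_{s,B(x,\varrho h)}\le C\max\{|\pi(x_i)|:\ x_i\in\Omega\cap B(x,\varrho h)\},\qquad x\in\overline\Omega .
\end{align}
After enlarging $\varrho$, the same holds in each chart, for centers in $[-3/2,3/2]^d$ on a face of $\Gamma$, polynomials in $d-1$ variables, and the nodes on that face.

We let $M_0=M_0(\Omega,s,A)$ bound the number of nodes in a ball of radius $(\varrho+3\sqrt d)h$, and fix $M\ge M_0$. Then $\I_j$ contains every node within this distance of $x_j$. By the cone condition, all its nodes lie in $B(x_j,Ch)$. In particular, each node belongs to at most $C$ batches.

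The next two lemmas are proved in Appendix \ref{secApp}.

\begin{lemma}\label{sampling}
Let $n$ be an integer with $d/2<n\le s$ and let $v\in H^n(\Omega)$. Then
\begin{align}
h^{d/2+|\alpha|}\|D^\alpha v\|_{\ell^2(X)}&\le C\big(\|v\|_{L^2}+h^n\|v\|_{H^n}\big)\qquad\text{for }|\alpha|<n-d/2,\label{S1}\\
\|v\|_{L^2}&\le C\big(h^{d/2}\|v\|_{\ell^2(X\cap\Omega)}+h^n\|v\|_{H^n}\big),\label{S2}\\
h^{1/2}\|v\|_{L^2(\Gamma)}&\le C\big(h^{d/2}\|v\|_{\ell^2(X\cap\Gamma)}+h^n\|v\|_{H^n}\big).\label{S3}
\end{align}
If $\Gamma=\partial\Omega$ and $n>2+d/2$, there is $w\in H^2\cap H_0^1$ such that $\|v-w\|_{L^2}+h^2\|v-w\|_{H^2}$ is bounded by the right-hand side of \eqref{S3}.
\end{lemma}

\begin{lemma}\label{frame}
Let $m=2$. Every $w_{\bc}$ vanishes on $\partial\Omega$ and satisfies $\|w_{\bc}\|_{H^2}+h^{s-2}\|w_{\bc}\|_{H^s}\le C|\bc|$. For every $w\in H^2\cap H^1_0$ there is $\bc$ with $|\bc|+h^{-2}\|w-w_{\bc}\|_{L^2}\le C\|w\|_{H^2}$.
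\end{lemma}

\subsection{Stability}\label{subStab}
We make the following assumption on the kernel from now on.

\begin{hyp}\label{hypK}
The space $\U$ embeds continuously in $C_b^s(\R^d)$. For each $x\in\overline\Omega$, the functionals $u\mapsto D^\alpha u(x)$, $|\alpha|<s$, are linearly independent on $\U$.
\end{hyp}

This holds for every stationary kernel whose spectral density is positive and has a finite moment of order $2s$. Examples are the Gaussian kernel and the Mat\'ern kernels of smoothness $\nu>s$, with any fixed lengthscale. The Gram matrix of the functionals is continuous in $x$, hence uniformly invertible on $\overline\Omega$. Therefore any prescribed derivatives $(b_\alpha)_{|\alpha|<s}$ at a point of $\overline\Omega$ are attained by some $u\in\U$ with $\|u\|_\U\le C\max_\alpha|b_\alpha|$.

\begin{proposition}\label{local}
For every latent vector $\bz$ and every $v\in H^s(\Omega)$,
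\begin{align}
h^{2(s-m)}\|\Rec\bz\|_{H^s}^2+\|[\bphi,\Rec\bz]-\bz\|_{Q_0}^2&\le C\sum_j\En_j(\bz),\label{loc1}\\
\sum_j\En_j(\bz)&\le C\big(h^{2(s-m)}\|v\|_{H^s}^2+\|[\bphi,v]-\bz\|_{Q_0}^2\big).\label{loc2}
\end{align}
In particular, $\sum_j\En_j(\bz)$ is comparable to the minimum over $v$ of the right-hand side of \eqref{loc2}.
\end{proposition}
\begin{proof}
Let $a_j=(h^{2m-d}\En_j(\bz))^{1/2}$. Then $h^s\|u_j\|_{C^s}\le Ca_j$, and $|[\bphi_i,u_j]-\bz_i|_h\le a_j$ for $i\in\I_j$. Write $k\sim j$ if $|x_k-x_j|\le3\sqrt d\,h$. In that case every node $x_i\in B(x_j,\varrho h)$ lies in both batches, so
\[
|u_k(x_i)-u_j(x_i)|\le|u_k(x_i)-z_{i,1}|+|z_{i,1}-u_j(x_i)|\le a_k+a_j .
\]
The Taylor polynomial $\pi$ of $u_k-u_j$ at $x_j$, of degree $s-1$, satisfies $|u_k-u_j-\pi|_{s,B(x_j,\varrho h)}\le C(a_k+a_j)$. Applying \eqref{norming} to $\pi$, we get
\[
|u_k-u_j|_{s,B(x_j,\varrho h)}\le C(a_k+a_j).
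\]
On $\overline\Omega\cap B(x_j,h)$ we have $\Rec\bz-u_j=\sum_{k\sim j}\theta_k(u_k-u_j)$. With $\bar a_j=\sum_{k\sim j}a_k$, the Leibniz rule gives $h^{|\alpha|}|D^\alpha(\Rec\bz-u_j)|\le C\bar a_j$ on this set for $|\alpha|\le s$. Hence $h^s|D^\alpha\Rec\bz|\le C\bar a_j$ there, and $|[\bphi_j,\Rec\bz]-\bz_j|_h\le C\bar a_j$. These sets cover $\Omega$, and $\sum_j\bar a_j^2\le C\sum_ja_j^2$. Integrating and summing proves \eqref{loc1}.

For \eqref{loc2}, let $B_j=B(x_j,Ch)$ contain the batch, and let $\pi$ be given by \eqref{BH} on $B_j$ with $n=s$ and $k=m$. Choose $u\in\U$ with the same derivatives of order less than $s$ as $\pi$ at $x_j$, and with $\|u\|_\U\le Ch^{-d/2}\|v\|_{H^s(B_j)}$. By Taylor's theorem, $|u-\pi|_{m,B_j}\le Ch^s\|u\|_\U$. Thus
\[
h^s\|u\|_\U+|u-v|_{m,B_j}\le Ch^{s-d/2}\|v\|_{H^s(B_j)} .
\]
Using $u$ as a competitor in \eqref{energy}, we find
\[
\En_j(\bz)\le Ch^{2(s-m)}\|v\|_{H^s(B_j)}^2+2h^{d-2m}\sum_{i\in\I_j}|[\bphi_i,v]-\bz_i|_h^2 .
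\]
The balls and the batches have bounded overlap, so we may sum over $j$.
\end{proof}

We turn to the equation. Its linearization at $u^*$ is given by
\[
\mathcal P'v=\nabla_zP(\cdot,\bL u^*)\cdot\bL v,\qquad \mathcal P_b'v=\nabla_zP_b(\cdot,\bL_bu^*)\cdot\bL_bv .
\]
For integers $n>d/2$, the space $H^n(\Omega)$ is an algebra and is closed under composition with smooth functions. Hence $\mathcal P':H^s\to H^{s-m}$ and $\mathcal P_b':H^s\to H^{s-m_b}$ are bounded, and their coefficients are continuous on $\overline\Omega$. We use one of two stability assumptions.

\begin{hyp}\label{hypE}
Problem \eqref{pde} is a second-order Dirichlet problem: $m=2$, $m_b=0$, $\Gamma=\partial\Omega$, $\bL_b=\mathrm{Id}$, and $P_b(x,z)=z$. Moreover, $\|w\|_{H^2}\le C\|\mathcal P'w\|_{L^2}$ for all $w\in H^2\cap H_0^1$.
\end{hyp}

\begin{hyp}\label{hypG}
We have $\|v\|_{L^2}\le C(\|\mathcal P'v\|_{L^2}+\|\mathcal P_b'v\|_{L^2(\Gamma)})$ for all $v\in H^s(\Omega)$.
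\end{hyp}

On a smooth domain, the estimate in Assumption \ref{hypE} holds whenever $\mathcal P'$ is uniformly elliptic and injective on $H^2\cap H^1_0$. This follows by compactness from the bound $\|w\|_{H^2}\le C(\|\mathcal P'w\|_{L^2}+\|w\|_{L^2})$; see \cite[Chapter 9]{GT}. We treat the following two settings together:
\begin{align*}
\text{(E)}\quad&\text{Assumption \ref{hypE}},&Q&=Q_1,&V&=H^2\cap H^1_0,&\Lambda&=1;\\
\text{(G)}\quad&\text{Assumption \ref{hypG}},&Q&=Q_0,&V&=\{0\},&\Lambda&=h^{-2m}.
\end{align*}
The number $\Lambda$ will be the condition number of the iteration. In (G) we read $\bc=0$ and $w_{\bc}=0$ throughout. The norm on functions that corresponds to $\|\cdot\|_Q$ is
\[
\|v\|_{(h)}=h^{s-m}\|v\|_{H^s}+\inf_{w\in V}\big(\|w\|_{H^m}+h^{-m}\|v-w\|_{L^2}\big).
\]

\begin{lemma}\label{transfer}
In both settings, for all $v\in H^s(\Omega)$ and all $\bz$,
\[
\|[\bphi,v]\|_Q+\|v\|_{H^m}\le C\|v\|_{(h)},\qquad \|\Rec\bz\|_{(h)}^2+\sum_j\En_j(\bz)\le C\|\bz\|_Q^2,
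\]
and $\|\Rec[\bphi,v]-v\|_{(h)}\le Ch^{s-m}\|v\|_{H^s}$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{frame} to a nearly optimal $w$ in the definition of $\|v\|_{(h)}$. Then $v'=v-w_{\bc}$ satisfies
\[
|\bc|+h^{-m}\|v'\|_{L^2}+h^{s-m}\|v'\|_{H^s}\le C\|v\|_{(h)} .
\]
This bounds $\|[\bphi,v']\|_{Q_0}$ by \eqref{S1}, and $\|v'\|_{H^m}$ by interpolation. With \eqref{Qnorm}, the first estimate follows.

Next, let $\bz=[\bphi,w_{\bc}]+\bxi$ be an optimal decomposition. Lemma \ref{frame} and \eqref{loc2} with $v=w_{\bc}$ give $\sum_j\En_j(\bz)\le C\|\bz\|_Q^2$. By \eqref{loc1}, the function $v'=\Rec\bz-w_{\bc}$ satisfies $h^{s-m}\|v'\|_{H^s}+\|[\bphi,v']\|_{Q_0}\le C\|\bz\|_Q$. Then \eqref{S2} gives $h^{-m}\|v'\|_{L^2}\le C\|\bz\|_Q$, and we take $w=w_{\bc}$ in the definition of $\|\Rec\bz\|_{(h)}$.

Finally, let $v'=\Rec[\bphi,v]-v$. Proposition \ref{local} gives $h^{s-m}\|v'\|_{H^s}+\|[\bphi,v']\|_{Q_0}\le Ch^{s-m}\|v\|_{H^s}$. We use \eqref{S2} again and take $w=0$.
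\end{proof}

Let $\bz^*=[\bphi,u^*]$. We introduce the residual, the Jacobian, and a local seminorm of each batch:
\[
\sigma_j=|G_j(\bz^*)|,\qquad H_j=DG_j(\bz^*),\qquad \rho_j(\be)^2=h^{d-2m}\sum_{i\in\I_j}h^{2m_i}|\be_i|^2 .
\]

\begin{proposition}\label{stab}
In both settings, $\sum_j\sigma_j^2\le Ch^{2(s-m)}$, and for all $\be$,
\begin{align}\label{twosided}
\sum_j\big(|H_j\be|^2+\rho_j(\be)^2\big)\le C\|\be\|_Q^2,\qquad \|\be\|_Q^2\le C\Lambda\sum_j|H_j\be|^2 .
\end{align}
\end{proposition}
\begin{proof}
Since $f_i(\bz_i^*)=y_i$, we have $\sigma_j^2=\En_j(\bz^*)$, and the first claim is \eqref{loc2} with $v=u^*$. Also,
\begin{align}\label{Hj}
|H_j\be|^2=\En_j(\be)+h^{d-2m}\sum_{i\in\I_j}h^{2m_i}|\nabla f_i(\bz_i^*)\cdot\be_i|^2\le\En_j(\be)+C\rho_j(\be)^2 .
\end{align}
Let $\be=[\bphi,w_{\bc}]+\bxi$ be an optimal decomposition. We have $\sum_j\rho_j(\bxi)^2\le C\|\bxi\|_{Q_0}^2$. In (E), $w_{\bc}$ vanishes at the boundary nodes. Hence \eqref{S1} with $n=s-2$ and Lemma \ref{frame} give
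\[
\sum_j\rho_j([\bphi,w_{\bc}])^2\le Ch^d\|\bL w_{\bc}\|_{\ell^2(X)}^2\le C|\bc|^2 .
\]
Together with Lemma \ref{transfer}, this proves the first inequality in \eqref{twosided}.

For the second, let $\Theta^2=\sum_j|H_j\be|^2$ and $v=\Rec\be$. By \eqref{loc1},
\begin{align}\label{vbound}
h^{s-m}\|v\|_{H^s}+\|[\bphi,v]-\be\|_{Q_0}\le C\Theta .
\end{align}
The number $\nabla f_i(\bz_i^*)\cdot[\bphi_i,v]$ equals $\mathcal P'v(x_i)$ at interior nodes and $\mathcal P_b'v(x_i)$ at boundary nodes. So \eqref{Hj} and \eqref{vbound} yield
\[
h^{d/2}\|\mathcal P'v\|_{\ell^2(X\cap\Omega)}\le C\Theta,\qquad h^{d/2}\|\mathcal P_b'v\|_{\ell^2(X\cap\Gamma)}\le Ch^{m-m_b}\Theta .
\]
By \eqref{S2} with $n=s-m$, we obtain $\|\mathcal P'v\|_{L^2}\le C\Theta$.

In (G), \eqref{S3} with $n=s-m_b$ gives $\|\mathcal P_b'v\|_{L^2(\Gamma)}\le Ch^{m-m_b-1/2}\Theta\le C\Theta$. Thus $\|v\|_{L^2}\le C\Theta$ by Assumption \ref{hypG}. In (E), Lemma \ref{sampling} provides $w\in V$ with $h^{-2}\|v-w\|_{L^2}+\|v-w\|_{H^2}\le C\Theta$. Assumption \ref{hypE} then gives
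\[
\|w\|_{H^2}\le C\big(\|\mathcal P'v\|_{L^2}+\|v-w\|_{H^2}\big)\le C\Theta .
\]
In both settings, $\|v\|_{(h)}\le C\Lambda^{1/2}\Theta$. We conclude from $\|\be\|_Q\le\|[\bphi,v]\|_Q+\|[\bphi,v]-\be\|_{Q_0}$, Lemma \ref{transfer}, and \eqref{vbound}.
\end{proof}

\subsection{Convergence}\label{subConv}
We first state the descent property, which is proved in Appendix \ref{secApp}. Let $\E_k$ denote the expectation conditioned on the history up to $\bz^k$. Set
\[
\varepsilon_h=\Lambda^{1/2}h^{s-m},\qquad Y_k=\|\bz^k-\bz^*\|_Q^2+\varepsilon_h^2 .
\]

\begin{proposition}\label{descent}
Fix an integer $p\ge1$. In both settings there is $c_0>0$ such that, whenever $Y_k\le r_h:=c_0h^d/\Lambda$,
\[
\E_k[Y_{k+1}^p]\le\Big(1-\frac{c}{\Lambda N}\Big)Y_k^p+\frac{C\varepsilon_h^{2p}}{\Lambda N}.
\]
\end{proposition}

The radius $r_h$ shrinks with $h$, which is the reason for the warm start. We ask the initial guess to satisfy, for some fixed $C_0$,
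\begin{align}\label{init}
\|u^{(-1)}-u^*\|_{L^2}+h_0^s\|u^{(-1)}-u^*\|_{H^s}\le C_0h_0^s .
\end{align}
For fixed $h_0$, this is a neighborhood of $u^*$ that does not depend on $N$. We can now state the main results.

\begin{theorem}\label{thmE}
Let Assumptions \ref{hypK} and \ref{hypE} hold, with $s>2+d/2$. Fix $M\ge M_0$, $\gamma>0$, and an integer $p\ge1$. There are $T,C,\bar h$, independent of $N$, with the following property. Run Algorithm \ref{alg} with $Q=Q_1$, $K_\ell=\lceil TN_\ell\rceil$, $h_0\le\bar h$, and an initial guess satisfying \eqref{init}. Then there is an event $\G$ with $\Prob(\G)\ge1-Ch_0^p$ such that
\begin{align}\label{mainE}
\E\big[\mathbf 1_\G\|\hat u-u^*\|_{H^2}^{2p}\big]^{1/(2p)}\le CN^{-(s-2)/d}.
\end{align}
The algorithm takes $O(N)$ mini-batch steps, $O(N\log N)$ operations, and $O(N)$ memory.
\end{theorem}

\begin{theorem}\label{thmG}
Let Assumptions \ref{hypK} and \ref{hypG} hold, with $s>3m+d/2$, and fix $M,\gamma,p$ as above. There are $T,C,\bar h$, independent of $N$, with the following property. Run Algorithm \ref{alg} with $Q=Q_0$, $K_\ell=\lceil Th_\ell^{-2m}N_\ell\rceil$, $h_0\le\bar h$, and an initial guess satisfying \eqref{init}. Then there is an event $\G$ with $\Prob(\G)\ge1-Ch_0^p$ such that
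\[
\E\big[\mathbf 1_\G\|\hat u-u^*\|_{L^2}^{2p}\big]^{1/(2p)}\le CN^{-(s-m)/d}.
\]
The algorithm takes $O(N^{1+2m/d})$ operations and $O(N)$ memory.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thmE} and \ref{thmG}]
Consider one stage, with spacing $h$, $N$ nodes, and $K=\lceil T\Lambda N\rceil$ steps, where $T\ge1$. Condition on its starting point, and let $\tau$ be the first $k$ with $Y_k>r_h$. We say that the stage \emph{succeeds} if $\tau\ge K$. Iterating Proposition \ref{descent} on the events $\{\tau>k\}$ gives
\begin{align}\label{stage1}
\E\big[Y_K^p\mathbf 1_{\{\tau\ge K\}}\big]\le e^{-cT}Y_0^p+C\varepsilon_h^{2p}.
\end{align}
It also gives $\E[Y_{K\wedge\tau}^p]\le Y_0^p+CT\varepsilon_h^{2p}$. Now $\varepsilon_h^2/r_h=c_0^{-1}\Lambda^2h^{2s-2m-d}$. The power of $h$ is $2s-4-d$ in (E) and $2s-6m-d$ in (G), and in each theorem it is a positive integer. By Markov's inequality,
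\begin{align}\label{stage2}
\Prob(\tau<K)\le Ch^p\big(Y_0^p/\varepsilon_h^{2p}+T\big).
\end{align}

Let $Z_\ell=\|u^{(\ell)}-u^*\|_{(h_\ell)}/\varepsilon_{h_\ell}$ for $\ell\ge0$, and let $Z_{-1}=C_0$. We have $\|v\|_{(h)}\le2^m\|v\|_{(2h)}$ and $\varepsilon_{2h}\le2^s\varepsilon_h$. Also, $u^{(\ell)}-u^*=\Rec(\bz^K-\bz^*)+(\Rec\bz^*-u^*)$. Hence Lemma \ref{transfer}, with \eqref{init} when $\ell=0$, shows that in stage $\ell$,
\begin{align}\label{link}
Y_0\le C(1+Z_{\ell-1}^2)\,\varepsilon_{h_\ell}^2,\qquad Z_\ell^2\le CY_K/\varepsilon_{h_\ell}^2 .
\end{align}
Let $\G_\ell$ be the event that stages $0,\dots,\ell$ succeed, and let $b_\ell=\E[Z_\ell^{2p}\mathbf 1_{\G_\ell}]$. By \eqref{stage1} and \eqref{link},
\[
b_\ell\le Ce^{-cT}b_{\ell-1}+C,
\]
with constants independent of $T$ and $\ell$. Choose $T$ so that $Ce^{-cT}\le1/2$. Then $\sup_\ell b_\ell\le C$. By \eqref{stage2}, $\Prob(\G_{\ell-1}\setminus\G_\ell)\le Ch_\ell^p$, so $\G=\G_{\bar\ell}$ has probability at least $1-Ch_0^p$.

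On the finest level, Lemma \ref{transfer} gives $\|\hat u-u^*\|_{H^2}\le Ch^{s-2}Z_{\bar\ell}$ in (E). In (G), $\|\hat u-u^*\|_{L^2}\le h^m\|\hat u-u^*\|_{(h)}=h^{s-m}Z_{\bar\ell}$. The costs follow from Lemma \ref{cost} and Remark \ref{thin}.
\end{proof}

The mini-batch steps can also produce the initial guess.

\begin{corollary}\label{global}
In the setting of Theorem \ref{thmE}, let $(u_\vartheta)_{\vartheta\in[0,1]}$ be a Lipschitz path in $H^s(\Omega)$ of solutions of \eqref{pde} with known data $(f_\vartheta,g_\vartheta)$. Suppose that the path starts at a known function, ends at $u^*$, and satisfies Assumption \ref{hypE} at each point. Take $h_0\simeq N^{-1/(s+d)}$ and $\bar n=\lceil h_0^{-s}\rceil$. Starting from the known function, run one stage on $X_0$ for each of $\vartheta=1/\bar n,2/\bar n,\dots,1$, and pass the result to Algorithm \ref{alg}. Then, for a suitable constant $T$ and large $N$, \eqref{mainE} and the cost bounds of Theorem \ref{thmE} hold with
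\[
\Prob(\G)\ge1-CN^{-(p-s)/(s+d)} .
\]
\end{corollary}
\begin{proof}
The coefficients of $\mathcal P'$ depend continuously on $\vartheta$ in the uniform norm. By compactness, the constant in Assumption \ref{hypE}, and hence all our constants, are uniform along the path. Consecutive target solutions differ by at most $Ch_0^{-2}/\bar n\le C\varepsilon_{h_0}$ in $\|\cdot\|_{(h_0)}$. So \eqref{link} holds in the added stages, with each error measured from the current target, and the preceding proof applies. The added stages fail with total probability at most $C\bar nh_0^p\le Ch_0^{p-s}$. They take $O(h_0^{-s-d})=O(N)$ steps.
\end{proof}

Accumulating the batch gradients removes both the randomness and the logarithm. The proof is in Appendix \ref{secApp}.

\begin{corollary}\label{linear}
In Theorem \ref{thmE} or Corollary \ref{global}, replace the mini-batch steps of each stage by $T$ iterations of
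\[
\bz\leftarrow\bz-\eta\,Q_1\sum_j\nabla\psi_j(\bz).
\]
For suitable constants $\eta$, $T$, and $\bar h$, the output satisfies $\|\hat u-u^*\|_{H^2}\le CN^{-(s-2)/d}$ and is computed in $O(N)$ operations.
\end{corollary}

\begin{remark}\label{optimal}
A standard argument shows that these orders cannot be improved, even for Poisson's equation. Consider any algorithm, possibly adaptive and randomized, that evaluates the data at no more than $n$ points. Take $r\simeq n^{-1/d}$ and $u^*=cr^s\sum_{k=1}^{2n}\pm\zeta((x-a_k)/r)$, with disjoint supports in $\Omega$ and independent uniform signs. Then $\|u^*\|_{H^s}\le1$. At least $n$ signs are never observed, and each contributes at least $cr^{2s-4+d}$ to the expected squared $H^2$ error. So the worst-case root mean square error is at least $cn^{-(s-2)/d}$. A mini-batch step reads only $M$ data values, and hence the accuracy \eqref{mainE} requires at least $cN$ steps.
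\end{remark}

\section{Examples}\label{secEx}
We verify the assumptions for the test problems of \cite{YO} and for a fully nonlinear equation. We then show that the choice of batches is essential.

\subsection{Nonlinear Elliptic PDEs}
Consider $-\Delta u+u^3=f$ with $u=g$ on $\partial\Omega$, so that $\mathcal P'=-\Delta+3(u^*)^2$. Testing with $w\in H^2\cap H_0^1$ gives $\|w\|_{H^1}\le C\|\mathcal P'w\|_{L^2}$, and hence $\|\Delta w\|_{L^2}\le C\|\mathcal P'w\|_{L^2}$. On smooth or convex domains, $\|w\|_{H^2}\le C\|\Delta w\|_{L^2}$ \cite{Gri}, so Assumption \ref{hypE} holds.

If the domain and the data are smooth, the data $(\vartheta f,\vartheta g)$ determine a unique smooth solution. It depends smoothly on $\vartheta$ by the implicit function theorem. Thus Corollary \ref{global} applies from the zero function, for every $s$. The same holds for the example of \cite{YO} on the unit square. There $g=0$ and $f$ has a smooth odd periodic extension, so one can argue in the class of odd periodic functions. With the Gaussian kernel used there, every algebraic order of accuracy is attained with a fixed batch size and a bounded number of epochs.

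Next, consider $\det D^2u=f$ on a smooth uniformly convex domain, with smooth $f>0$ on $\overline\Omega$ and smooth Dirichlet data $g$. For all such data there is a unique strictly convex solution in $C^\infty(\overline\Omega)$ \cite{CNS}. The operator $\mathcal P'w=\operatorname{cof}(D^2u^*):D^2w$ is uniformly elliptic with no zeroth-order term, so Assumption \ref{hypE} holds \cite[Lemma 9.17]{GT}. By the implicit function theorem, the data $(1-\vartheta)(1,|x|^2/2)+\vartheta(f,g)$ give a smooth path starting at $|x|^2/2$. Corollaries \ref{global} and \ref{linear} therefore solve this problem to any algebraic order at linear cost, without an initial guess.

\subsection{Burgers' Equation}
Let $\Omega=(0,1)\times(-1,1)$, and let $\Gamma$ consist of the sides $t=0$ and $x=\pm1$. For $\nu>0$, consider
\[
\partial_tu+u\,\partial_xu-\nu\partial_x^2u=0,\qquad u(0,x)=-\sin(\pi x),\qquad u(t,\pm1)=0 .
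\]
The solution is odd and periodic in $x$, and it is smooth on $\overline\Omega$ by the Cole--Hopf formula. Here $\mathcal P'v=\partial_tv+\partial_x(u^*v)-\nu\partial_x^2v$. Given $v$, let $w$ solve $-\partial_tw-u^*\partial_xw-\nu\partial_x^2w=v$, with $w=0$ at $t=1$ and at $x=\pm1$. Integration by parts gives
\[
\|v\|_{L^2}^2=\int_\Omega w\,\mathcal P'v+\int_{-1}^1v(0,x)w(0,x)\,dx-\nu\int_0^1\big[v\,\partial_xw\big]_{x=-1}^{x=1}\,dt .
\]
The parabolic energy estimates bound $w$ in $C_tL_x^2\cap L_t^2H_x^2$ by $C\|v\|_{L^2}$. This proves Assumption \ref{hypG}, and Theorem \ref{thmG} applies for every $s\ge8$.

\subsection{Laplace's Equation with Uniform Batches}
Consider $\Delta u=0$ in $\Omega$ with $u=1$ on $\partial\Omega$, and take $\bL=(\mathrm{Id},\Delta)$. The solution is $u^*=1$. The next theorem is proved in Appendix \ref{secApp}.

\begin{theorem}\label{thmU}
Let $\kappa$ be a Mat\'ern kernel satisfying Assumption \ref{hypK}, and let $n_0$ be an integer with $H^{n_0}(\R^d)\subset\U$. Let $X$ be $h$-regular, with pairwise distances at least $h/A$. Run \eqref{step} with batches of $M$ independent uniform indices. The weight $h^{2s}$ in \eqref{energy} may be replaced by any $\lambda$, with $0<\lambda\le1$ if $Q=Q_0$ and $0<\lambda\le h^4$ if $Q=Q_1$. Then, for every $\bz^0$,
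\[
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\Big[\frac1N\sum_{i=1}^N|z_{i,1}^k|^2\Big]\le CM^2h\,\big(M\log(1/h)\big)^{2n_0/d},
\]
where $C$ is independent of $M$, $\lambda$, and $h$.
\end{theorem}

If $M\le N^a$ with $a<1/(2d+2n_0)$, the bound tends to zero as $N\to\infty$. The long-run function values then approach $0$ instead of $1$, even if the iteration starts at the exact solution. The reason is that only a fraction $O(h)$ of the nodes lie on the boundary, and a uniform batch rarely compares one of them with its neighbors.

\section{Conclusions}\label{secConcl}
With nearest-neighbor batches and a nugget matched to the spacing, the statistical error of the mini-batch GP method is of the size of the discretization error, for a fixed batch size and linear memory. A multiscale proximal metric then gives an optimal number of steps for nonlinear elliptic problems. Uniform batches do not have these properties.

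The results are asymptotic, and we report no experiments. The constants, including $M_0$, grow with $d$ and $s$, and we have not tried to optimize them. The matrices $\Sigma_j$ have condition number $O(h^{-2s})$, and rounding errors are not analyzed. For evolution equations we prove only a polynomial bound on the number of epochs. It remains open whether an anisotropic metric gives a bounded number.

\appendix
\section{Proofs of Results}\label{secApp}
Let $\{\eta_q\}$ be a smooth partition of unity on $\overline\Omega$, with $\eta_q$ supported in $\Phi_q^{-1}((-1,1)^d)$.

\begin{proof}[Proof of Lemma \ref{sampling}]
The scaled Sobolev inequality on $B=B(x_i,h)$ gives
\[
h^{d/2+|\alpha|}|D^\alpha v(x_i)|\le C\big(\|v\|_{L^2(B)}+h^n\|v\|_{H^n(B)}\big).
\]
Squaring and summing proves \eqref{S1}. On $B=B(x_j,\varrho h)$, \eqref{BH} and \eqref{norming} give
\[
\sup_B|v|\le C\Big(\max_{X\cap\Omega\cap B}|v|+h^{n-d/2}\|v\|_{H^n(B)}\Big).
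\]
These balls cover $\Omega$ with bounded overlap, and \eqref{S2} follows.

For the remaining claims we may replace $v$ by $\eta_qv$ and work in the coordinates of one chart. Let $\{\omega_a\}$, $a\in h\mathbb Z^d$, be a smooth partition of unity with $\operatorname{supp}\omega_a\subset a+(-h,h)^d$ and $|D^\alpha\omega_a|\le Ch^{-|\alpha|}$. Only points $a\in[-3/2,3/2]^d$ in the closed orthant matter. Let $\mathcal F_a$ be the set of $k$ such that $a_k=0$ and $\{t_k=0\}$ carries a face of $\Gamma$. Then $\omega_a$ vanishes on all other faces of $\Gamma$. If $\mathcal F_a\ne\emptyset$, let $B_a=B(a,(\varrho+\sqrt d)h)$, let $\pi_a$ be the polynomial of \eqref{BH} on $B_a$, and put
\[
\beta_a=\max_{X\cap\Gamma\cap B_a}|v|+h^{n-d/2}\|v\|_{H^n(B_a)} .
\]
By bounded overlap, $(h^d\sum_a\beta_a^2)^{1/2}$ is bounded by the right-hand side of \eqref{S3}.

Expand $\pi_a$ in monomials of $(t-a)/h$. For $k\in\mathcal F_a$, the face version of \eqref{norming} shows that every monomial not containing $t_k$ has a coefficient of size at most $C\beta_a$. Hence $|v|\le C\beta_a$ on $B_a\cap\{t_k=0\}$. This gives $h\|v\|_{L^2(\Gamma)}^2\le Ch^d\sum_a\beta_a^2$, which is \eqref{S3}.

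Finally, let $\Gamma=\partial\Omega$ and $n>2+d/2$. Let $\tilde\pi_a$ be the sum of the terms of $\pi_a$ that are divisible by $\prod_{k\in\mathcal F_a}t_k$. By the coefficient bound and \eqref{BH}, $|v-\tilde\pi_a|_{2,B_a}\le C\beta_a$. The function
\[
w=v-\sum_{a:\,\mathcal F_a\ne\emptyset}\omega_a(v-\tilde\pi_a)
\]
vanishes on every face, and $\|v-w\|_{L^2}^2+h^4\|v-w\|_{H^2}^2\le Ch^d\sum_a\beta_a^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{frame}]
The maps $\mathcal T_q:H^k(\R^d)\to H^k(\Omega)$ are bounded, and $\mathcal T_q\chi_{n,a}$ vanishes on $\partial\Omega$ by oddness. Fix $q$, and let $v_n=\sum_ac_{q,n,a}\chi_{n,a}$ have the coefficient vector $\bc_n$. By scaling and bounded overlap, $\|v_n\|_{H^k(\R^d)}\le C2^{(k-2)n}|\bc_n|$ for $0\le k\le s$. Summing the geometric series with $k=s$ gives the $H^s$ bound. For $n\le n'$, with norms on $\R^d$,
\[
|\langle v_n,v_{n'}\rangle_{H^2}|\le C\|v_n\|_{H^3}\|v_{n'}\|_{H^1}\le C2^{n-n'}|\bc_n||\bc_{n'}| .
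\]
Summing over $n$ and $n'$ gives the $H^2$ bound.

For the second claim, let $\Pi_n$ be the orthogonal projection of $L^2(\R^d)$ onto the closed span of $\{\chi_{n,a}\}_a$, and let $\Pi_{-1}=0$. We use three standard facts about cardinal splines \cite{BHR}. The spans are nested; $\|\sum_ac_a\chi_{n,a}\|_{L^2(\R^d)}\simeq4^{-n}|\bc|$; and $\|v-\Pi_nv\|_{L^2(\R^d)}\le C2^{-kn}\|v\|_{H^k(\R^d)}$ for $k=1,2,3$.

Let $v\in H^2(\R^d)$, and let $\bc_n$ be the coefficient vector of $(\Pi_n-\Pi_{n-1})v$ on level $n$. Split $v=\sum_{i\ge0}v^{(i)}$, where $v^{(i)}$ contains the frequencies $\xi$ with $2^i\le1+|\xi|<2^{i+1}$. Using $k=3$ for $i\le n$ and $k=1$ for $i>n$, we get
\[
|\bc_n|\le C\sum_i2^{-|n-i|}\|v^{(i)}\|_{H^2(\R^d)} .
\]
By Young's inequality, $\sum_n|\bc_n|^2\le C\|v\|_{H^2(\R^d)}^2$. Also, $\|v-\Pi_Jv\|_{L^2(\R^d)}\le Ch^2\|v\|_{H^2(\R^d)}$.

Now let $w\in H^2\cap H_0^1$, and let $v_q$ be the extension of $(\eta_qw)\circ\Phi_q^{-1}$ that is odd in $t_1,\dots,t_{d_q}$. Odd reflection of an $H^2$ function with zero trace preserves $H^2$. Hence $\|v_q\|_{H^2(\R^d)}\le C\|w\|_{H^2}$ and $w=\sum_q\mathcal T_qv_q$. We take $w_{\bc}=\sum_q\mathcal T_q\Pi_Jv_q$, with the coefficients just constructed.
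\end{proof}

\begin{proof}[Proof of Proposition \ref{descent}]
Let $\delta^2=c_0/\Lambda$, so that $Y_k\le\delta^2h^d$. The constants below do not depend on $c_0\le1$. By \eqref{twosided}, every latent vector satisfies $|\bw_i|\le h^{-d/2}\rho_i(\bw)\le Ch^{-d/2}\|\bw\|_Q$. The vectors $\bz_i^*$ are bounded, and the second derivatives of the $f_i$ are uniformly bounded on bounded sets. Hence, whenever $\|\be'\|_Q\le C\delta h^{d/2}$,
\begin{align}\label{taylor}
\begin{split}
|(DG_j(\bz^*+\be')-H_j)\bw|&\le C\delta\rho_j(\bw),\\
|G_j(\bz^*+\be')-H_j\be'|&\le\sigma_j+C\delta\rho_j(\be').
\end{split}
\end{align}

Let $j$ be the sampled index. Put $\be=\bz^k-\bz^*$, $\be^+=\bz^{k+1}-\bz^*$, and $\Theta=\|\be^+-\be\|_Q$. Comparing $\bz^{k+1}$ with $\bz^k$ in \eqref{step}, and using \eqref{taylor} and Proposition \ref{stab}, we get $\gamma\Theta^2\le|G_j(\bz^k)|^2\le CY_k$. So \eqref{taylor} applies to $\be^+$ as well as to $\be$. For either choice of $G$, it follows that
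\[
G(\bz^{k+1})=H_j\be^++r_1,\qquad DG(\bz^{k+1})\be^+=H_j\be^++r_2,
\]
where $|r_1|+|r_2|\le\sigma_j+C\delta(\rho_j(\be)+\Theta)$. Test the optimality condition of \eqref{step} with $\be^+$. Since $2(a+r_1)\cdot(a+r_2)\ge|a|^2-|r_1|^2-|r_2|^2$ for every vector $a$, we obtain
\begin{align*}
\|\be\|_Q^2-\|\be^+\|_Q^2&=\Theta^2+\frac2\gamma\,G(\bz^{k+1})\cdot DG(\bz^{k+1})\be^+\\
&\ge(1-C\delta^2)\Theta^2+\frac1\gamma|H_j\be^+|^2-C\sigma_j^2-C\delta^2\rho_j(\be)^2 .
\end{align*}
By \eqref{twosided}, $|H_j\be|\le|H_j\be^+|+C\Theta$. Thus, for small $c_0$,
\[
Y_{k+1}\le Y_k-a_j+b_j,\qquad a_j=c|H_j\be|^2,\qquad b_j=C\big(\sigma_j^2+\delta^2\rho_j(\be)^2\big).
\]
We have $b_j\le CY_k$, and after decreasing $c$ we have $a_j\le Y_k$. Therefore
\[
Y_{k+1}^p\le(Y_k-a_j)^p+CY_k^{p-1}b_j\le Y_k^p-Y_k^{p-1}(a_j-Cb_j).
\]
By Proposition \ref{stab}, again for small $c_0$,
\[
\sum_j(a_j-Cb_j)\ge\frac{c-Cc_0}{\Lambda}\|\be\|_Q^2-Ch^{2(s-m)}\ge\frac{cY_k-C\varepsilon_h^2}{\Lambda}.
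\]
We average over $j$ and use Young's inequality in the form $C\varepsilon_h^2Y_k^{p-1}\le\frac c2Y_k^p+C'\varepsilon_h^{2p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{linear}]
Let $\Psi=\sum_j\psi_j$ and $\be=\bz^k-\bz^*$, and suppose that $Y_k\le c_0h^d$ with $c_0$ small. As in the preceding proof, \eqref{taylor} and Proposition \ref{stab} give
\[
\nabla\Psi(\bz^k)\cdot\be=2\sum_jG_j(\bz^k)\cdot DG_j(\bz^k)\be\ge cY_k-C\varepsilon_h^2 .
\]
With the Cauchy--Schwarz inequality, they also give $|\nabla\Psi(\bz^k)\cdot\bw|\le CY_k^{1/2}\|\bw\|_Q$ for all $\bw$. This means that $\|Q\nabla\Psi(\bz^k)\|_Q^2\le CY_k$. Expanding the square, we find for a small fixed $\eta$ that
\[
Y_{k+1}\le(1-c\eta)Y_k+C\eta\varepsilon_h^2 .
\]
Hence $Y_k\le e^{-c\eta k}Y_0+C\varepsilon_h^2$ for all $k$, provided that $Y_0+C\varepsilon_h^2\le c_0h^d$. For large $T$, \eqref{link} then gives $Z_\ell^2\le Z_{\ell-1}^2/2+C$. Since $\varepsilon_h^2\le h^{d+1}$, induction shows that for small $\bar h$ the proviso holds in every stage and $Z_\ell$ stays bounded. Each iteration costs $O(N_\ell)$ by Lemma \ref{cost}.
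\end{proof}

\begin{proof}[Proof of Theorem \ref{thmU}]
In this proof the constants do not depend on $M$ or $\lambda$. Let $\psi_\I$ be the objective \eqref{objective} of the batch $\I=(i_1,\dots,i_M)$, divided by $h^{d-4}$, and put $\tilde\gamma=\gamma h^{4-d}$. Let $\bar\bz_i=1$ at boundary nodes and $\bar\bz_i=0$ at interior nodes. This vector satisfies all equations $f_i(\bar\bz_i)=y_i$. We first show that its expected energy is small.

Let $r=(M\log(1/h))^{-1/d}$. Fix a boundary node $x_b$ in the batch, and let $\mathcal N$ index the $n$ other distinct batch nodes in $B(x_b,r)$. The mean of $\log|e\cdot x|$ over unit vectors $e$ is $\log|x|-C$. So there is a unit vector $e$ with
\[
\prod_{i\in\mathcal N}|e\cdot(x_b-x_i)|\ge C^{-n}\prod_{i\in\mathcal N}|x_b-x_i| .
\]
Choose a unit vector $e'\perp e$ and let $\omega=e+\sqrt{-1}\,e'$. Since $\omega\cdot\omega=0$, the polynomial
\[
\pi_b(x)=\operatorname{Re}\prod_{i\in\mathcal N}\frac{\omega\cdot(x-x_i)}{\omega\cdot(x_b-x_i)}
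\]
is harmonic. It equals $1$ at $x_b$, vanishes at $x_i$ for $i\in\mathcal N$, and is bounded on $B(x_b,2r)$ by $\prod_{i\in\mathcal N}(Cr/|x_b-x_i|)$.

Divide $\{r/2<|x-x_b|<r\}$ into $n+1$ open shells of equal width. One of them contains no batch node. Let $v_b$ be $\pi_b$ times a smooth radial cutoff that falls from $1$ to $0$ in the middle third of that shell. Then $v_b(x_b)=1$, and $v_b=\Delta v_b=0$ at all other batch nodes. The interior estimates for harmonic functions and the bound $(n+1)^{2n_0}\le C^n$ give
\[
\|v_b\|_\U^2\le Cr^{-2n_0}\prod_{i\in\mathcal N}\frac{Cr^2}{|x_b-x_i|^2}.
\]
Condition on one draw being $b$. The other draws are independent. Each factor above is at least $1$, so repeated draws may be counted with multiplicity. The conditional expectation of the product is therefore at most
\[
\Big(1+\frac1N\sum_{0<|x_i-x_b|\le r}\frac{Cr^2}{|x_b-x_i|^2}\Big)^M\le\big(1+Cr^d\log(1/h)\big)^M\le C .
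\]
Here we summed over dyadic shells, using the separation of the nodes and $d\ge2$. The function $\sum_bv_b$, summed over the distinct boundary nodes of the batch, interpolates $\bar\bz_\I$. Its squared norm is at most $M\sum_b\|v_b\|_\U^2$. Each draw is a boundary node with probability at most $Ch$, so
\begin{align}\label{cheap}
\E[\psi_\I(\bar\bz)]\le C\lambda M^2h\,r^{-2n_0}.
\end{align}

The equation is linear, so both versions of \eqref{step} coincide and $\psi_\I$ is convex. Thus
\begin{align}\label{three}
\psi_\I(\bz^{k+1})+\tilde\gamma\|\bz^{k+1}-\bz^k\|_Q^2\le\psi_\I(\bar\bz)+\tilde\gamma\|\bz^k-\bar\bz\|_Q^2-\tilde\gamma\|\bz^{k+1}-\bar\bz\|_Q^2 .
\end{align}
Let $i=i_1$, and let $u$ be the local posterior mean for $\bz^{k+1}$. Write
\[
z_{i,1}^k=u(x_i)+\big(z_{i,1}^{k+1}-u(x_i)\big)+\big(z_{i,1}^k-z_{i,1}^{k+1}\big).
\]
Let $q_i$ be the diagonal entry of $Q$ for the coordinate $z_{i,1}$. By the Cauchy--Schwarz inequality, the left-hand side of \eqref{three} is at least
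\[
\frac{|z_{i,1}^k|^2}{\kappa(x_i,x_i)/\lambda+1+q_i/\tilde\gamma}.
\]
For $Q_0$ we have $q_i/\tilde\gamma=1/\gamma$. For $Q_1$ we have $q_i\le h^{4-d}+C\sum_{n\le J}2^{n(d-4)}\le Ch^{-d}$, so $q_i/\tilde\gamma\le Ch^{-4}$. In both cases the last display is at least $c\lambda|z_{i,1}^k|^2$. The index $i_1$ is uniform and independent of $\bz^k$. We take expectations in \eqref{three}, use \eqref{cheap}, sum over $k<K$, divide by $\lambda K$, and let $K\to\infty$.
\end{proof}

\end{document}
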